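# Admission Control and Regret Bounds for Learning with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of prediction with a fixed number of experts is $\Theta(\sqrt D)$ when the delays of the $T$ rounds add up to $D\in[T,T^2]$. This rate assumes that the learner can wait for all outstanding feedback at once. We consider a learner that can wait for only $C$ rounds at a time, does not see a delay before admitting a round, and cannot abandon an admitted round. For $D=T$, the best known bound is of order $T^{2/3}$ for every fixed $C$, and it reaches $\sqrt T$ only with about $\sqrt T$ slots. We prove that the minimax regret against an oblivious adversary is $\sqrt D\,(T/\sqrt D)^{2^{-\Theta(C)}}$, up to polylogarithmic factors. As a consequence, $\Theta(\log\log T)$ slots are necessary and sufficient for regret $\tilde O(\sqrt D)$ whenever $D\le T^{2-\Omega(1)}$.

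## 1. Introduction

In prediction with delayed feedback, a learner chooses an expert in each round and learns the losses of that round some time later. Waiting for this feedback takes a resource, such as an open session or a physician who follows a patient. With $C$ units of the resource, the learner operates a loss system: rounds are jobs, delays are service times, and a job that is not admitted on arrival leaves no trace.

We study the most restrictive version of this admission control problem. The learner does not see delays in advance (no *clairvoyance*), and it cannot free a slot before the feedback arrives (no *preemption*).

We ask how many slots it takes to learn almost as well as with unlimited capacity. Small differences between experts can only be detected by admitting often. But a learner that admits often is easily blocked by a few long delays, possibly just when a large difference appears.

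### 1.1 Related work

With unlimited capacity, the minimax regret for $K$ experts is of order $\sqrt{(T+D)\log K}$ (Weinberger and Ordentlich, 2002; Joulani et al., 2016).

Ryabchenko et al. (2025) introduced the capacity constraint and asked which capacity preserves this rate. They showed that $O(\log T)$ slots suffice with clairvoyance. They obtained a similar result with preemption, given $D$ or a bound on the delays. With neither, and with $T$ and $D$ known, their bound is
$$O\Big(\big(T(T+D)\log K/C\big)^{1/3}+\sqrt{(T+D)\log K}\Big).$$
For $D=T$, this leaves the required capacity anywhere between a constant and $\sqrt T$.

Later work considers learners with more information. Ryabchenko et al. (2026) and Xiang et al. (2026) treat convex losses when the expiry of untracked rounds is announced. The preprint arXiv:2612.47656 treats one slot with signals on the durations.

Our admission control viewpoint comes from Weber et al. (2024), who learn to control admission to a queue whose diameter is exponential. Because arrivals are exogenous, they fix their episodes in advance, with doubling lengths and a rate estimator that is reset each time. Monotonicity then tells them which extreme point of the confidence set to use, and they bound the regret through the increments of the bias. These steps have loose analogues here: a schedule that ignores the losses, one-sided confidence bounds, and the gradient of a potential. We use none of their theorems.

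We also borrow four techniques:

- telescoping across accuracy levels, from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015);
- random checks at all time scales, from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021);
- betting with almost no risk (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011);
- polynomial potentials (Cesa-Bianchi and Lugosi, 2003).

Our lower bound iterates an argument from label-efficient prediction (Cesa-Bianchi et al., 2005).

### 1.2 Contributions

(i) We give a polynomial-time algorithm that uses $4(m+1)\lceil\log_2K\rceil$ slots and has regret $\tilde O\big(\sqrt D\,(T/\sqrt D)^{2^{-m}}\big)$ for $D\ge T$. The previous exponent was $1/3$ at every fixed capacity.

(ii) We prove the lower bound $\Omega\big(C^{-1}\sqrt D\,(T/\sqrt D)^{3^{-C}}\big)$. For $C=1$ and fixed $K$, it shows that the bound of Ryabchenko et al. (2025) is tight.

(iii) For fixed $K$, we deduce that the capacity needed for regret $\tilde O(\sqrt D)$ is $\Theta(\log\log T)$. The same holds with bandit feedback when $D\ge T^{4/3}$.

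Section 2 defines the game and Section 3 collects two tools. Section 4 constructs the algorithm, Section 5 states the regret bounds, and Section 6 discusses what remains open. The appendices contain the proofs.

## 2. Problem Formulation

### 2.1 Delayed Feedback with Limited Capacity

Before the game, an adversary fixes losses $\ell_t\in[0,1]^K$ and integer delays $d_t\ge0$ for $t=1,\dots,T$, with $\sum_td_t\le D$. The learner knows $T,D,K$ and $C$.

In round $t$, the learner chooses an expert $A_t$. If fewer than $C$ rounds are being tracked, it may also *admit* round $t$. An admitted round $s$ is tracked until the end of round $s+d_s$, when $(s,\ell_s)$ is revealed. Nothing else is observed. With bandit feedback, only $(s,\ell_{s,A_s})$ is revealed.

The regret is
$$\mathcal R=\mathbb E\sum_{t}\ell_{t,A_t}-\min_i\sum_t\ell_{t,i},$$
and $\mathcal R^*(T,D,K,C)$ denotes its minimax value under full information. This is the non-clairvoyant, non-preemptive game of Ryabchenko et al. (2025).

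### 2.2 Two Experts

We describe the algorithm for $K=2$ and extend it in Appendix E. Put $g_t=\ell_{t,2}-\ell_{t,1}$ and $S_t=\sum_{s\le t}g_s$. If expert 1 is chosen with probability $y_t$, then
$$\mathcal R=\tfrac12|S_T|-\mathbb E\sum_t\big(y_t-\tfrac12\big)g_t.\tag{1}$$

By appending rounds with zero losses and delays, we assume that $T=2^L$ with $L\ge2$. Let $B=2^{k_0}$ be the smallest power of two with $B^2\ge T+D$. We assume $B<T$, since otherwise our upper bound is trivial. For a set $I$ of rounds, we write $D_I=\sum_{t\in I}d_t$.

## 3. Background

### 3.1 Concentration

Consider martingale differences bounded by $z$ in absolute value, whose conditional variances sum to at most $v$. Freedman's inequality (1975) bounds the absolute value of their sum by $\sqrt{2vu}+2zu/3$ with probability at least $1-2e^{-u}$. We always take $u=5L$. With probability at least $1-T^{-6}$, this gives
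$$|\text{sum}|\le\sqrt{10Lv}+4Lz.\tag{2}$$

### 3.2 A Server with Thinned Arrivals

For $k_0\le k\le L$, cut the horizon into consecutive *$k$-blocks* of length $2^k$, and put
$$q_k=2^k/B^2\in[1/B,1].$$
A *server of scale $k$* begins every $k$-block idle. When it is idle in round $t$, it admits $t$ with probability $q_k$. It is then busy in those of the rounds $t+1,\dots,t+d_t$ that lie in the same block.

Let $a_t^k$ indicate that the server is idle in round $t$. Let $\hat g_t^k=g_t/q_k$ if it admits $t$, and $\hat g_t^k=0$ otherwise. Then
$$\mathbb E[\hat g_t^k\mid\text{past}]=a_t^kg_t,\qquad \mathbb E[(\hat g_t^k)^2\mid\text{past}]\le1/q_k,\qquad|\hat g_t^k|\le B.\tag{3}$$

An admitted round $s$ *overruns* if $d_s>2^k$. Let $I$ be a union of $k$-blocks. Each round is admitted with probability at most $q_k$, and at most $D_I/2^k$ rounds of $I$ can overrun. Hence
$$\mathbb E\sum_{t\in I}(1-a_t^k)\le q_kD_I,\qquad\mathbb P(\text{an overrun in }I)\le D_I/B^2.\tag{4}$$
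Until an overrun occurs, two slots implement the server: one for the odd blocks and one for the even blocks.

## 4. Probing and Betting for Admission Control

Our algorithm, Probe-and-Bet, approximates $S_t$ by the difference of two nondecreasing sequences and estimates each up to a small relative error. The resulting absolute error can be much larger than $B$. However, the sequences grow only when the losses have a local trend on which the learner can bet. The profit from these bets pays for the error.

The algorithm takes an integer $m\in[0,L]$ and uses the parameters
$$\lambda=\frac1{3LB},\qquad b=72L^2B,\qquad\varphi=\frac1{33600L^3},\qquad p=\frac{8L}\varphi,\qquad\delta=\frac\varphi{25p},$$
$$\Lambda=(T/B)^{2^{-m}},\qquad H=\frac{300L^3b\Lambda}{\delta^3}=O(L^{26}B\Lambda).$$

### 4.1 Step 1: Exploration

**Probes.** A *probe* is a pair $\omega=(I,k)$, where $I$ is an $n$-block and $k_0\le k<n\le L$. It runs two servers over $I$, of scales $k$ and $k+1$, with their own independent coins. Its *reservation* consists of $I$ and the next $|I|$ rounds. There are at most $LT/B$ probes. Each round lies in at most $L^2$ probes and in at most $2L^2$ reservations.

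For $J\subseteq I$ and $j\in\{k,k+1\}$, define
$$X^j(J)=\sum_{t\in J}\hat g_t^j,\qquad M^k(J)=\sum_{t\in J}\Big[(1-a_t^{k+1})\hat g_t^k-(1-a_t^k)\hat g_t^{k+1}\Big].$$
The variable $M^k(J)$ has the same mean as $X^k(J)-X^{k+1}(J)$. It has little sampling noise because it involves only rounds in which one server is busy.

Let $\operatorname{cl}(x)$ be the projection of $x$ on $[-b,b]$, and let $h(x)=x-\operatorname{cl}(x)$. With $I_1,I_2$ the halves of $I$, put
$$Q^\circ_\omega=\begin{cases}h(M^k(I))-h(M^k(I_1))-h(M^k(I_2)),&k<n-1,\\[2pt] h(M^k(I))+h(X^n(I))-h(X^k(I_1))-h(X^k(I_2)),&k=n-1.\end{cases}$$
The *output* $Q_\omega$ is the projection of $Q_\omega^\circ$ on $[-5b,5b]$. It is defined whether or not the probe is actually run. Write $Q_\omega^\pm$ for its positive and negative parts, and define
$$V_t^\pm=\sum_{\omega:\ \text{reservation ends by round }t}\mathbb E\,Q_\omega^\pm.$$
These two sequences are deterministic and nondecreasing, and $V_T^\pm\le5bLT/B$.

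**Proposition 4.1 (Decomposition).** *For every $t\le T$, we have $|S_t-(V_t^+-V_t^-)|\le7L^2b$.*

**Samplers.** A *sampler of frequency $f$* owns four slots. Before the game, it makes each probe a *candidate* independently with probability $f$. It *cancels* a candidate whose reservation meets that of another candidate with an interval at least as long. It then runs the remaining candidates.

The sampler halts forever as soon as it notices an overrun. A probe is *completed* if it is run and reaches the end of its reservation without an overrun.

**Proposition 4.2 (Samplers).** *Four slots suffice to implement a sampler, and the output of a completed probe is known at the end of its reservation. Moreover:*

*(i) a given candidate is cancelled with probability at most $3L^2f$, independently of its own coins;*

*(ii) the probability that some candidate has an overrun is at most $2L^2f$.*

### 4.2 Step 2: Confidence Bounds

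We run $m$ independent samplers, indexed by $j=0,\dots,m-1$, with frequencies and margins
$$f_j=\frac{\delta\,\Lambda^{-2^j}}{10L^2},\qquad s_j=\frac{30Lb}{\delta f_j}=\delta H\Lambda^{2^j-1}.$$
Let $U_{j,t}^\pm$ be the sum of $Q_\omega^\pm/f_j$ over the probes that sampler $j$ has completed by the end of round $t$. We estimate $Y_t^\pm=H+V_t^\pm$ by
$$\hat Y_t^\pm=H+\max\Big\{0,\ \max_j\,(U_{j,t}^\pm-s_j)\Big\}.\tag{5}$$

A sampler of low frequency rarely fails, but it is accurate only when $Y_t^\pm$ is large. That is also when a failure would be expensive. Since failure probabilities multiply across samplers, the frequencies can decrease doubly exponentially.

**Proposition 4.3 (Confidence bounds).** *For every $t$ and each sign,*
$$\mathbb P\big(\hat Y_t^\pm>(1+\delta)Y_t^\pm\big)\le\frac1T,\qquad\mathbb P\big(\hat Y_t^\pm<(1-4\delta)Y_t^\pm\big)\le\frac{2H}{Y_t^\pm}.$$

### 4.3 Step 3: Prediction

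**Base weights.** For $t=0,\dots,T$, put
$$w_t=\frac{(\hat Y_t^+)^p}{(\hat Y_t^+)^p+(\hat Y_t^-)^p},\qquad r_t=w_t(1-w_t).\tag{6}$$

**Bets.** One more independent sampler, of frequency $f_*=1/(10L^2)$, is used for betting. While it runs a probe $(I,k)$, it follows at most seven running sums, which we call *statistics*:

- for each of its four slots, the sum of $\hat g_t$ over the rounds admitted to that slot while the other server is busy;
- if $k=n-1$, for each of the three slots in use, the sum of $\hat g_t$ over all rounds admitted to that slot.

Each statistic has increments $\chi_t\hat g_t^j$, where $j$ is the scale of its server and $\chi_t\in\{0,1\}$ is known before round $t$. We take $\chi_t=0$ unless the slot serves the current block and its server is idle.

For each statistic and each sign $\sigma=\pm1$, a *bet* begins with wealth $1/T$. Its stake and wealth are
$$\theta_t'=\sigma\lambda W_{t-1}\chi_t,\qquad W_t=W_{t-1}+\theta_t'\,\hat g_t^j.$$
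The bet *wins* when its wealth reaches $1/\lambda$. Its stakes are zero after it wins or the sampler halts. When $\chi_t=1$, all earlier feedback of the slot has arrived, so the stake can be computed.

Let $\theta_t$ be the sum of the current stakes divided by 14, or zero if no probe is running. Then $|\theta_t|\le1$.

> **Algorithm 1: Probe-and-Bet**
>
> Draw the candidates of the $m+1$ samplers. Then, for $t=1,\dots,T$:
>
> 1. Choose expert 1 with probability $y_t=w_{t-1}+r_{t-1}\theta_t\in[0,1]$.
> 2. Admit round $t$ if a running server admits it.
> 3. Receive the feedback that is due, and update the wealths, (5) and (6).

**Complexity.** The algorithm uses $4(m+1)$ slots. The schedule is drawn in polynomial time, and each round then takes $O(m+1)$ arithmetic operations.

**Remark.** Admissions depend only on the coins and the delays. Any number of two-expert learners can therefore share the same samplers.

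## 5. Regret Analysis

By (1), we need to bound the gain $\sum_t(y_t-\frac12)g_t$ from below. We split it as $G^{base}+G^{bet}$, where
$$G^{base}=\sum_t\big(w_{t-1}-\tfrac12\big)g_t,\qquad G^{bet}=\sum_tr_{t-1}\theta_tg_t.$$
Appendix D shows that their expected sum keeps up with the potential
$$\Psi(Y^+,Y^-)=\big((Y^+)^p+(Y^-)^p\big)^{1/p}-\tfrac12(Y^++Y^-)\ \ge\ \tfrac12|Y^+-Y^-|.$$

**Theorem 5.1.** *There is a universal constant $c$ with the following property. For all $T,K\ge2$, $D\ge0$ and integers $m\ge0$, if $C\ge4(m+1)\lceil\log_2K\rceil$, then*
$$\mathcal R^*(T,D,K,C)\le c\,(\log K)(\log T)^{27}\sqrt{T+D}\,\left(\frac T{\sqrt{T+D}}\right)^{2^{-m}}.$$
*If $D\ge T^{4/3}$, the same bound multiplied by $K$ holds with bandit feedback.*

The exponent cannot decrease faster than exponentially in the capacity.

**Theorem 5.2.** *For all $K\ge2$, $C\ge1$ and $T\le D\le T^2$, with either type of feedback, every learner has worst-case regret at least*
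$$\frac{\sqrt D}{2^{13}C}\left(\frac T{\sqrt D}\right)^{3^{-C}}.$$

**Corollary 5.3.** *Fix $K\ge2$ and $\eta\in(0,1]$, and let $T\le D\le T^{2-\eta}$.*

*(i) Regret $\tilde O(\sqrt D)$ is attainable with $4(\lceil\log_2\log_2T\rceil+1)\lceil\log_2K\rceil$ slots.*

*(ii) Regret $\tilde O(\sqrt D)$ requires $\log_3\log T-O(\log\log\log T)$ slots.*

*(iii) For $D=T$, the least constant capacity that allows regret $O(T^{1/2+\varepsilon})$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

## 6. Conclusion and Future Work

A learner with neither clairvoyance nor preemption needs $\Theta(\log\log T)$ slots to match unlimited capacity up to polylogarithmic factors. At a fixed capacity it loses a polynomial factor, whose exponent is $2^{-\Theta(C)}$.

Several finer questions remain open. We do not determine the base of this exponential, and our logarithmic factors are far too large for practical use. The capacity in Theorem 5.1 has a factor $\log K$ that is absent from the lower bound. For bandits, the upper bound covers only $D\ge T^{4/3}$. Finally, like the bound it improves, ours assumes that $T$ and $D$ are known.

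## References

- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- Cesa-Bianchi, N. and Lugosi, G. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
- Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Giles, M. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Joulani, P., György, A., and Szepesvári, C. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. AAAI, 2016.
- Kapralov, M. and Panigrahy, R. Prediction strategies without loss. NeurIPS, 2011.
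- *One slot for delayed expert feedback: Calibrating requests with duration signals.* arXiv:2612.47656.
- Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Ryabchenko, A., Attias, I., and Roy, D. M. Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856, 2025.
- Ryabchenko, A., Attias, I., and Roy, D. M. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026.
- Weber, L., Bušić, A., and Zhu, J. Reinforcement learning and regret bounds for admission control. ICML, 2024.
- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- Weinberger, M. and Ordentlich, E. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- Xiang, A., Yang, Y., and Shen, Y. Beyond peak backlog: Conditional energy and temporal geometry in capacity-constrained delayed bandit optimization. arXiv:2608.16216, 2026.

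## A. Lower Bound on the Regret

**Proof of Theorem 5.2.** It suffices to treat full information. Fix a learner with worst-case regret $R$, and put $n=\lfloor D/T\rfloor$.

*A preliminary bound.* Give every round the delay $n$, and take $\lfloor T/n\rfloor$ disjoint intervals of $n$ rounds. On each interval, independently, give loss 0 to a random one of experts 1 and 2, and loss 1 to all other experts. The remaining rounds have zero losses.

No feedback from an interval arrives before that interval ends. Khintchine's inequality therefore gives
$$R\ge\frac n2\sqrt{\lfloor T/n\rfloor/2}\ge\sqrt D/6.$$
This proves the theorem when $T<C(C+1)$, because then $T^{3^{-C}}\le2$.

*The construction.* Otherwise, put $\tau=\lfloor T/(C(C+1))\rfloor$ and $A=\sqrt{n\tau/2^{17}}$, so that $R\ge2A$. The first $(C+1)\tau$ rounds form $C+1$ phases of length $\tau$.

In each of the first $C$ phases we will *mark* at most $n$ rounds. Marked rounds have delay $(C+1)\tau$ and all others have delay zero, so the total delay is at most $D$. An admitted marked round occupies its slot through the last phase.

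Under the *null* losses, expert 1 has independent Bernoulli$(1/2)$ losses, expert 2 has loss $1/2$, and all others have loss 1. Suppose the marks of phases $1,\dots,j$ are fixed. Let $E_j$ be the event that at least $j$ marked rounds are admitted in these phases, and let $\pi_j$ be its null probability. Thus $\pi_0=1$.

*The learner must admit often.* Assume that $\pi_j\tau\ge32R$, and put
$$\varepsilon=\frac{16R}{\pi_j\tau}\le\frac12,\qquad N=\left\lceil\frac1{128\varepsilon^2}\right\rceil.$$
Leave all later rounds unmarked, and let $\nu$ be the number of admissions in phase $j+1$. We claim that, under the null,
$$\mathbb P(\nu\ge N\mid E_j)\ge1/2.\tag{7}$$

For $i\in\{1,2\}$, let $F_i$ be the event that $\nu<N$ and that experts other than $i$ are chosen at least $\tau/2$ times in this phase. If (7) fails, then $\mathbb P(F_i\mid E_j)>1/4$ for some $i$. Shift the mean loss of expert 1 by $\varepsilon$, in this phase only, in the direction that makes $i$ the best expert.

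Given the earlier history and the learner's coins, $F_i$ is determined by the first $N-1$ losses of expert 1 revealed in the phase. Each has Kullback–Leibler divergence at most $4\varepsilon^2$ from its null law. By Pinsker's inequality, the shift changes $\mathbb P(F_i\mid E_j)$ by at most $\varepsilon\sqrt{2(N-1)}\le1/8$.

No expert has a smaller mean loss than $i$ in any round. The regret therefore exceeds $\pi_j\cdot\frac18\cdot\frac{\varepsilon\tau}2=R$, a contradiction. This proves (7).

*One more slot is blocked.* If $j<C$, mark $n$ independent uniform rounds of phase $j+1$. The learner observes nothing about rounds it does not admit. It therefore behaves as in the unmarked run up to and including its first admission of a newly marked round.

Given $\nu\ge N$ in the unmarked run, such an admission has probability at least
$$1-e^{-nN/\tau}\ge\tfrac12\min\{1,nN/\tau\}\ge2\pi_j^2A^2/R^2.$$
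By (7), some fixed choice of marks gives $\pi_{j+1}\ge\pi_j^3A^2/R^2$. By induction, $\pi_j\ge(A/R)^{3^j-1}$ for as long as the construction continues.

*Conclusion.* On $E_C$ all slots are blocked, so (7) cannot hold for $j=C$. Hence $\pi_j\tau<32R$ for some $j\le C$. It follows that $(A/R)^{3^C-1}\tau<32R$, that is,
$$R>A\left(\frac\tau{32A}\right)^{3^{-C}}.$$
Finally, $\tau\ge T/(4C^2)$, $\ \sqrt D/(2^{10}C)\le A\le\sqrt D$, and $(128C^2)^{3^{-C}}\le6$. ∎

## B. Probes and Samplers

**Lemma B.1.** *Let $J$ be a $k$-block. With probability at least $1-T^{-6}$, we have $\sum_{t\in J}(\hat g_t^k)^2\le7LB^2$ and, if $k=k_0$, also $|X^k(J)|\le7LB$.*

**Proof.** The number of admissions in $J$ is dominated by a binomial variable of mean $\mu=2^kq_k=q_k^2B^2\ge1$. By (2), with the stated probability it is at most $\mu+\sqrt{10L\mu}+4L\le7L\mu$. Each admission has $|\hat g_t^k|\le1/q_k$, and $q_{k_0}=1/B$. ∎

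**Proof of Proposition 4.1.** For an $n$-block $I$, define
$$F(I)=\mathbb E\operatorname{cl}(X^n(I))+\sum_{k=k_0}^{n-1}\mathbb E\operatorname{cl}(M^k(I)).$$
Servers begin each of their blocks idle, so these expectations do not depend on which probe runs the servers. Also, $|F(I)|\le Lb$.

*The smallest blocks.* Let $n=k_0$. We have $|X^{k_0}(I)|\le T^2$, so Lemma B.1 gives $\mathbb E|h(X^{k_0}(I))|\le T^{-4}$. With (3) and (4),
$$\Big|F(I)-\sum_{t\in I}g_t\Big|\le D_I/B+T^{-4}.\tag{8}$$

*Probes with $k<n-1$.* Since $M^k(I)=M^k(I_1)+M^k(I_2)$,
$$Q_\omega=Q^\circ_\omega=\operatorname{cl}(M^k(I_1))+\operatorname{cl}(M^k(I_2))-\operatorname{cl}(M^k(I)).$$

*Probes with $k=n-1$.* Here
$$Q_\omega^\circ=\xi+\operatorname{cl}(X^k(I_1))+\operatorname{cl}(X^k(I_2))-\operatorname{cl}(X^n(I))-\operatorname{cl}(M^k(I)),$$
where
$$\xi=M^k(I)+X^n(I)-X^k(I)=\sum_{t\in I}\big(a_t^k\hat g_t^n-a_t^n\hat g_t^k\big).$$
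By (3), the summands are martingale differences, so $\mathbb E\xi=0$. They are bounded by $B$, because both estimates have the sign of $g_t$. Their conditional variances sum to at most $2^n(1/q_n+1/q_k)=3B^2$.

By (2), $\mathbb P(|\xi|>b)\le T^{-6}$. Since $|\xi|\le T^2$, we obtain $|\mathbb EQ_\omega-\mathbb EQ_\omega^\circ|\le\mathbb E(|\xi|-b)^+\le T^{-4}$.

*Telescoping.* Summing these identities over $k$ gives
$$\Big|F(I_1)+F(I_2)-F(I)-\sum_{k=k_0}^{n-1}\mathbb EQ_{(I,k)}\Big|\le T^{-4}.\tag{9}$$
The interval $[1,t]$ is the union of at most $L$ maximal blocks and fewer than $B$ further rounds. Sum (8) and (9) over all blocks contained in $[1,t]$. The values $F(I)$ cancel except on the maximal blocks, so
$$\Big|S_t-\sum_{(I,k):\,I\subseteq[1,t]}\mathbb EQ_{(I,k)}\Big|\le L^2b+B+D/B+1.$$
For each length, at most one block in $[1,t]$ has a reservation that ends after $t$. Removing the corresponding probes changes the sum by at most $5L^2b$. Since $D/B\le B$, the total error is at most $7L^2b$. ∎

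**Proof of Proposition 4.2.** If the reservations of two candidates meet, at least one is cancelled. The probes that are run therefore have disjoint reservations.

Suppose a server of scale $j\le n$ admits round $s$. By the end of round $s+2^j$, either the feedback has arrived or the overrun has been noticed. That round lies within the reservation, and it precedes the next block served by the same slot. This proves the claims on implementation.

For (i), fix a probe. For each length at least that of its interval, at most three blocks have a reservation meeting its own. Thus at most $3L^2$ probes can cancel it, and each is a candidate with probability $f$.

For (ii), inequality (4) bounds the probability by $f\sum_{(I,k)}2D_I/B^2\le2L^2f$. ∎

## C. Confidence Bounds

**Proof of Proposition 4.3.** Fix $t$ and a sign, and omit both from the notation. Let $\bar U_j$ be the sum of $Q_\omega^\pm/f_j$ over all candidates of sampler $j$ whose reservation ends by $t$, whether or not they are run. Then $U_j\le\bar U_j$.

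The variable $\bar U_j$ has mean $V$ and is a sum of independent terms in $[0,z]$, with $z=5b/f_j$. Its variance is at most $zV$. By (2), with probability at least $1-T^{-6}$,
$$|\bar U_j-V|\le\sqrt{10LzV}+4Lz\le\delta V+6Lz/\delta=\delta V+s_j.\tag{10}$$
A union bound over the $m\le L$ samplers proves the first claim.

By Proposition 4.2(i), the cancelled candidates contribute at most $3L^2f_jV$ to $\bar U_j$ in expectation. They contribute more than $\delta V$ with probability at most $3L^2f_j/\delta$. If no candidate has an overrun, all other candidates counted in $\bar U_j$ are completed. Hence $U_j\ge(1-2\delta)V-s_j$, except with probability at most
$$T^{-6}+3L^2f_j/\delta+2L^2f_j\le\Lambda^{-2^j}.$$
If this inequality for $U_j$ holds and $s_j\le\delta Y$, then $\hat Y\ge H+(1-2\delta)V-2s_j\ge(1-4\delta)Y$.

The condition $s_j\le\delta Y$ reads $\Lambda^{2^j-1}\le Y/H$. It holds exactly for $j=0,\dots,j_*-1$, for some $j_*\le m$. The samplers are independent, so
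$$\mathbb P\big(\hat Y<(1-4\delta)Y\big)\le\prod_{j<j_*}\Lambda^{-2^j}=\Lambda^{-(2^{j_*}-1)}.$$
If $j_*<m$, this is less than $H/Y$ by the definition of $j_*$. If $j_*=m$, it is at most $2H/Y$, because $Y\le H+5bLT/B\le2H\Lambda^{2^m-1}$. ∎

## D. Regret Analysis

Write $\Delta V_t^\pm=V_t^\pm-V_{t-1}^\pm$, and define
$$\alpha(w)=w-\tfrac12+\varphi\,w(1-w).$$
The function $\alpha$ increases from $-1/2$ to $1/2$ on $[0,1]$.

### D.1 Lemmas

**Lemma D.1.** *Surely, $\sum_t|w_t-w_{t-1}|\le pL$ and*
$$G^{base}\ge\sum_t\big(w_t-\tfrac12\big)(\Delta V_t^+-\Delta V_t^-)-9pL^3b.$$

**Lemma D.2.** *The bets satisfy*
$$\mathbb E\big[G^{bet}\mid w_0,\dots,w_T\big]\ge\varphi\sum_tr_t(\Delta V_t^++\Delta V_t^-)-3pL^3b.$$

**Lemma D.3.** *If $\hat Y_t^+\ge(1-4\delta)Y_t^+$ and $\hat Y_t^-\le(1+\delta)Y_t^-$, then*
$$\alpha(w_t)\ge\partial_+\Psi(Y_t^+,Y_t^-)-1/T,$$
*where $\partial_+$ is the derivative in the first coordinate. The symmetric statement holds for $\alpha(1-w_t)$ and $\partial_-\Psi$.*

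### D.2 Proofs

**Proof of Lemma D.1.** The sequences $\hat Y_t^\pm$ are nondecreasing and start at $H$. Since $1/f_j\le10L^2T/(\delta B)$ and $B^2\ge T$,
$$U_{j,T}^\pm\le\frac{5bLT}{Bf_j}\le\frac{50L^3bT}\delta\le\frac{HT}6.$$
Thus $\hat Y_T^\pm\le HT$. The weight $w_t$ is a $(p/4)$-Lipschitz function of $\ln\hat Y_t^+-\ln\hat Y_t^-$. Its total variation is therefore at most $(p/2)\ln T\le pL$.

Replacing $w_{t-1}$ by $w_t$ changes $G^{base}$ by at most $pL$. Put $e_t=S_t-V_t^++V_t^-$. Summation by parts and Proposition 4.1 give
$$\Big|\sum_t\big(w_t-\tfrac12\big)(e_t-e_{t-1})\Big|\le7L^2b\,\big(\tfrac12+pL\big).$$
The two errors add up to at most $9pL^3b$. ∎

**Proof of Lemma D.2.** The betting sampler is independent of $(w_t)$, so we treat $(r_t)$ as fixed. Its total variation is at most $pL$.

Let $\rho_\omega$ be the probability that the sampler starts probe $\omega=(I,k)$. This happens whenever $\omega$ is a candidate, is not cancelled, and no other candidate has an overrun. By Proposition 4.2,
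$$\rho_\omega\ge f_*(1-5L^2f_*)=f_*/2.$$
The event that $\omega$ is started is independent of its coins. We condition on this event in the next three steps.

*Gain of one bet.* Since $\lambda|\hat g_t^j|\le1/2$, the wealth stays in $(0,3/(2\lambda)]\subseteq(0,b]$. Stakes are predictable and vanish when the server is busy. By (3), $\mathbb E[\theta_t'g_t]=\mathbb E[W_t-W_{t-1}]$.

Let $e$ be the last round of the reservation within the horizon. Let $v_\omega$ be the sum of $|r_t-r_{t-1}|$ over the rounds $t\le T$ of the reservation. Summation by parts gives
$$\sum_{t\in I}r_{t-1}(W_t-W_{t-1})\ge r_e\big(W_{\max I}-\tfrac1T\big)-b\,v_\omega.$$
The expected contribution of the probe to $G^{bet}$ is therefore at least
$$\frac{r_e}{14\lambda}\,\mathbb P(\text{some bet wins})-\frac1T-b\,v_\omega.\tag{11}$$

*Irregular probes are rare.* Call the probe *regular* if it has no overrun and if, for each statistic, the squared increments sum to at most $\lambda^{-2}$. By (3) and (4), the squared increments of the first four statistics have total expectation at most
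$$\frac{q_{k+1}D_I}{q_k}+\frac{q_kD_I}{q_{k+1}}=\frac52D_I.$$
Each of the other three statistics involves a single block, so Lemma B.1 applies to it, and $7LB^2\le\lambda^{-2}$. The probe is thus irregular with probability at most
$$\epsilon_\omega=2D_I/B^2+\tfrac52\lambda^2D_I+3T^{-6}.$$
Since $\sum_\omega D_I\le L^2D$, we have $\sum_\omega\epsilon_\omega\le3L^2$.

*A nonzero output produces a win.* Suppose all statistics stay in $[-b/8,b/8]$. The running value of $M^k$ is a signed sum of four statistics, so $|M^k(J)|\le b$ for $J\in\{I,I_1,I_2\}$. When $k=n-1$, the three values of $X$ in $Q_\omega^\circ$ are final values of statistics. Every term of $Q_\omega^\circ$ therefore vanishes.

Consequently, if $Q_\omega\ne0$, some statistic exceeds $b/8$ in some direction $\sigma$ at some time $t$. Suppose that the probe is regular and that the corresponding bet has not won before $t$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
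$$W_t\ge\frac1T\exp\Big(\frac{\lambda b}8-1\Big)=\frac{e^{3L-1}}T\ge T^2\ge\frac1\lambda.$$
So the bet wins. As $|Q_\omega|\le5b$,
$$\mathbb P(\text{some bet wins})\ge\frac{\mathbb E|Q_\omega|}{5b}-\epsilon_\omega.\tag{12}$$

*Summing over probes.* Multiply (11) by $\rho_\omega$. Use $\rho_\omega\ge f_*/2$ on the first term and $\rho_\omega\le1$ on the other two, and then apply (12). Since $f_*/(140\lambda b)=\varphi$, the total is at least
$$\varphi\sum_\omega r_e\,\mathbb E|Q_\omega|-\frac{3L^2f_*}{28\lambda}-\frac LB-b\sum_\omega v_\omega.$$
The first sum is at least $\sum_tr_t(\Delta V_t^++\Delta V_t^-)$. The next two terms add up to at most $b$. Each round lies in at most $2L^2$ reservations, so $\sum_\omega v_\omega\le2pL^3$. ∎

**Proof of Lemma D.3.** Put
$$x=\frac{(Y_t^+)^p}{(Y_t^+)^p+(Y_t^-)^p},\qquad\text{so that}\qquad\partial_+\Psi=x^{1-1/p}-\tfrac12.$$
If $x<T^{-2}$, then $x^{1-1/p}\le1/T$, and the claim follows from $\alpha\ge-1/2$.

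Otherwise, let $u=\ln(1/x)\le2\ln T\le p$. Since $xu\le1-x$, we have $u\le(1-x)(1+u)\le2L(1-x)$. Hence
$$x^{1-1/p}=xe^{u/p}\le x+\frac{2xu}p\le x+\frac\varphi2\,x(1-x).\tag{13}$$

By assumption, the odds $w_t/(1-w_t)$ are at least $\kappa x/(1-x)$, where
$$\kappa=1-\frac\varphi5=1-5p\delta\le\Big(\frac{1-4\delta}{1+\delta}\Big)^p.$$
Thus $w_t\ge w'=\kappa x/(\kappa x+1-x)$. The denominator lies in $[\kappa,1]$, so
$$x-w'\le\frac{1-\kappa}\kappa\,x(1-x)\le\frac\varphi4\,x(1-x),\qquad w'(1-w')\ge\kappa\,x(1-x)\ge\frac45\,x(1-x).$$
Since $\alpha$ is increasing, $\alpha(w_t)\ge\alpha(w')\ge x-\frac12+\frac\varphi2x(1-x)$. We conclude with (13). ∎

**Proof of Theorem 5.1 for two experts.** We may assume $m\le L$, because $m=L$ already gives $\Lambda\le2$. Lemmas D.1 and D.2 give
$$\mathbb E[G^{base}+G^{bet}]\ge\sum_t\Big(\mathbb E[\alpha(w_t)]\,\Delta V_t^++\mathbb E[\alpha(1-w_t)]\,\Delta V_t^-\Big)-12pL^3b.$$

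Both $\alpha$ and $\partial_\pm\Psi$ take values in $[-\frac12,\frac12]$. By Lemma D.3 and Proposition 4.3,
$$\mathbb E[\alpha(w_t)]\ge\partial_+\Psi(Y_t^+,Y_t^-)-\frac2T-\frac{2H}{Y_t^+},$$
and symmetrically for the other sign. For each sign, the error terms contribute
$$\sum_t\Big(\frac2T+\frac{2H}{Y_t^\pm}\Big)\Delta V_t^\pm\le\frac{2V_T^\pm}T+2H\ln\frac{Y_T^\pm}H\le H+2HL.$$

The function $\Psi$ is convex and $\Psi(H,H)\le H$. Evaluating the derivatives at $(Y_t^+,Y_t^-)$ and using Proposition 4.1,
$$\sum_t\big(\partial_+\Psi\,\Delta V_t^++\partial_-\Psi\,\Delta V_t^-\big)\ge\Psi(Y_T^+,Y_T^-)-\Psi(H,H)\ge\tfrac12|S_T|-\tfrac72L^2b-H.$$
Since $12pL^3b+\frac72L^2b\le H$, equation (1) yields
$$\mathcal R\le4HL+4H\le6HL=O\big(L^{27}B\,(T/B)^{2^{-m}}\big).\qquad∎$$

## E. Many Experts, Bandit Feedback and the Capacity Threshold

**Proof of Theorem 5.1 for $K$ experts.** Place the experts at the leaves of a complete binary tree of depth $\lceil\log_2K\rceil$, with repetitions if needed. Each internal node runs Algorithm 1 to mix the distributions proposed by its two children. The loss of a child is the mean of $\ell_t$ under its distribution, which can be computed when $\ell_t$ arrives. The learner draws $A_t$ from the distribution $P_t$ at the root.

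Nodes at the same depth share their samplers, and different depths use independent samplers. This takes $4(m+1)\lceil\log_2K\rceil$ slots.

Given the coins of all greater depths, the losses seen by a node are fixed and independent of its own coins. Its regret against either child is thus at most $6HL$. Summing along the path from the root to the best expert gives $\mathcal R\le6HL\lceil\log_2K\rceil$. ∎

**Proof of Theorem 5.1 for bandit feedback.** Draw independent uniform experts $i_1,\dots,i_T$ before the game, and put $\ell'_{t,i}=\ell_{t,i}\mathbf 1\{i=i_t\}$. Run the preceding algorithm on $\ell'$. Its admission decision in round $t$ can be made before $A_t$ is chosen. On admitted rounds, play $i_t$, so that the feedback reveals the whole vector $\ell'_t$. On other rounds, draw $A_t$ from $P_t$.

The distribution $P_t$ is independent of $i_t$, and $\mathbb E\ell'_t=\ell_t/K$. The regret of $(P_t)$ on $\ell$ is therefore at most $6KHL\lceil\log_2K\rceil$.

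Each admitted round adds at most 1 to the regret. Each sampler runs at most two servers at a time, with rates at most $T/B^2$. The expected number of admissions is thus at most $2(L+1)\lceil\log_2K\rceil T^2/B^2$. When $D\ge T^{4/3}$, we have $T^2/B^2=O(B)$, and the claim follows. ∎

**Proof of Corollary 5.3.** For (i), take $m=\lceil\log_2\log_2T\rceil$ in Theorem 5.1, so that $T^{2^{-m}}\le2$.

For (ii), we may assume $C\le\log T$. Theorem 5.2 then forces $T^{\eta3^{-C}/2}\le(\log T)^{O(1)}$. Hence $3^C=\Omega(\log T/\log\log T)$.

For (iii), Theorem 5.1 with $m=\lceil\log_2(1/\varepsilon)\rceil$ gives regret $O(T^{1/2+\varepsilon})$. Conversely, Theorem 5.2 forces $3^{-C}\le2\varepsilon$. ∎
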